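# Freezing the Twiddle Factors: Butterfly Matrices from Sublogarithmically Many Hadamard Transforms

Claude

*Autonomous unpublished manuscript*

## Abstract

Fast linear layers are built in two ways. One alternates a fixed fast transform with learned diagonal matrices. The other, the butterfly parameterization of Dao, Gu, Eichhorn, Rudra and Ré, learns the twiddle factors in all $\log_2 N$ stages of the transform itself. We ask how many layers of the first kind are needed to reproduce one layer of the second. Stage-by-stage simulation takes $O(\log N)$, which is optimal when the butterfly's weights are untied. We show that weight tying changes the answer. Every tied $N\times N$ butterfly matrix is exactly a product of $O(\log^{2/3}N)$ diagonal and Hadamard matrices of the same size, and is a limit of such products of length $O(\sqrt{\log N})$. No padding or permutations are used. Both bounds follow from a collapse under batching: a direct sum of quasi-polynomially many copies of any matrix of power-of-two order is a product of an absolute constant number of diagonal and Hadamard matrices.

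## 1 Introduction

Products of diagonal matrices with a fixed Hadamard, Fourier or cosine transform are a standard substitute for dense matrices in kernel approximation and network compression [3, 4, 5]. Dao et al. [1] proposed to learn the transform as well. Their butterfly matrices keep the wiring of the FFT and treat its twiddle factors as parameters. Because the blocks in each stage are tied, a butterfly has fewer than $4N$ parameters, about as many as four diagonal matrices.

This raises a question that parameter counting cannot answer: **how many fixed transforms is one learned transform worth?** A natural guess is $\Theta(\log N)$. Each stage of a butterfly mixes one bit of the index, and its weights depend on the bits that the earlier stages have just mixed. The stages therefore appear to require separate transforms, one after another.

We show that this guess is wrong by a power of $\log N$. Weight tying means that a run of consecutive stages applies the same matrix to a large batch of vectors. We use the bits that index the batch as scratch space, although they hold arbitrary values and must be restored. With $O(w^3)$ such bits, a constant number of Hadamard transforms can apply an arbitrary matrix to $w$ other bits, and hence carry out $w$ stages at once. If arbitrarily small error is allowed, $O(w^2)$ bits suffice.

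This has two consequences. First, one butterfly costs $O(\log^{2/3}N)$ Hadamard transforms exactly, and $O(\sqrt{\log N})$ in the limit (Theorem 1). Second, after batching, every matrix falls to one fixed level of the BP hierarchy of [1] (Theorem 2).

These results concern expressivity. The constants are large, we do not control conditioning, and the factorizations do not reduce the total operation count. We prove no growing lower bound for tied butterflies. Section 4 gives the limits that we can establish.

## 2 Related Work

Huhtanen and Perämäki [6] studied factorizations of general $N\times N$ matrices into $O(N)$ circulant and diagonal factors. The kaleidoscope hierarchy [2] represents structured matrices, including fixed-transform layers, by untied butterflies. We study the converse simulation for tied butterflies, for which we know of no earlier bound below $O(\log N)$.

Special twiddle factors are known to allow savings. Winograd [7] reduced the number of non-rational multiplications in the DFT. Recent work gives $o(N\log N)$ circuits for the DFT [8] and $N(\log N)^{1/2+o(1)}$ circuits for Kronecker powers [9]. Those results use the algebraic structure of the transform, whereas our twiddle factors are arbitrary.

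The closest work is on multiplying an $m\times m$ matrix by an $m\times m^\kappa$ matrix. Lotti and Romani [10] showed that the exponent satisfies $\omega(1,1,\kappa)-\kappa\to1$. Following the bound $\omega\le 9/4$ [11], it is now known that
$$\omega(1,1,\kappa)\le\kappa+1+\frac1{4\kappa}\qquad(\kappa\ge1)\tag{1}$$
[12, Theorem 1.2]. Lee [13] obtains constant overhead in bilinear rank in the opposite regime of small $\kappa$. These statements do not suffice for us. To beat stage-by-stage simulation we need overhead below $\log m$ on a large batch, which an exponent bound does not provide. Moreover, bilinear algorithms may use arbitrary fixed linear maps, while we must build every map, including permutations, from Hadamard and diagonal matrices.

Several ingredients are borrowed:

- Embedding matrix products in group convolutions is due to Cohn and Umans [14]. Our gadget is a relative of the Coppersmith–Winograd tensor [15], and we remove unwanted terms by degeneration [16].
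- Applying an operation at many possible locations, of which one holds the data, follows port-based teleportation [17]. Using occupied memory as scratch space is the theme of catalytic computation [18].
- Our covering arguments adapt hat guessing on complete bipartite graphs [19] and Lautemann's random translates [20].
- The last step uses Whitehead's identity for block matrices; see [21] for sharp factorizations of that kind.

## 3 Freezing the Twiddle Factors

We first describe butterflies in terms of index bits and illustrate the construction on a small example. We then state the main results and their consequences for the BP hierarchy.

### 3.1 Preliminaries

All matrices are complex. Let $N=2^n$, and index coordinates by $\mathbb F_2^n$, with bit 1 the least significant. The Hadamard matrix is $H(y,x)=N^{-1/2}(-1)^{x\cdot y}$.

**Definition 1.** $(\mathrm{HD})^k$ is the set of $N\times N$ matrices $D_0HD_1\cdots HD_j$ with $j\le k$ and every $D_i$ diagonal. Its closure is written $\overline{(\mathrm{HD})^k}$.

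A matrix lies in the closure exactly when the Frobenius error of fitting it by such a product has infimum zero.

**Gates and spare bits.** A *register* is a set of bit positions. A *gate on $w$ bits* is a block diagonal matrix $A=\bigoplus_u A_u$. Here $u$ ranges over the values of a control register of any size, and each $A_u$ is an arbitrary $2^w\times2^w$ matrix acting on a data register. In $I_{2^\ell}\otimes A$ we call the $\ell$ additional bits *spare*.

**Butterfly matrices.** As in [1], a butterfly matrix is a product
$$B=B_N\,(I_2\otimes B_{N/2})\cdots(I_{N/2}\otimes B_2),$$
where $B_{2^j}$ is a $2\times2$ block matrix with diagonal blocks of order $2^{j-1}$. Thus stage $j$ is a gate on bit $j$, controlled by bits $1,\dots,j-1$, with bits $j+1,\dots,n$ spare. In an *untied* butterfly, stage $j$ may be controlled by all the other bits.

We write $(\mathrm{BP})^k$ for products of $k$ modules $BP$. Each $P$ is one of the recursive permutations of [1], built from even–odd separations and reversals of halves.

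**Case study: a $2\times2$ matrix inside a convolution.** On $\mathbb F_2^3$, take the kernel $\psi(1,i,j)=A_{ij}$ and $\psi(0,\cdot,\cdot)=0$. Convolution with $\psi$ sends the point $(0,0,j)$ to the point $(1,i,0)$ with weight $A_{ij}$. So it contains $A$, but uses only a quarter of the coordinates as inputs. Doing this on $w$ bits would use a $4^{-w}$ fraction.

To recover that loss we provide $4w$ copies of the gadget for each data bit, and let the spare bits determine which copies receive the data. Unwanted terms are recognized by counting how many copies pass from the first form to the second.

### 3.2 Butterflies as Short Products

**Theorem 1.** *Every $N\times N$ butterfly matrix lies in $(\mathrm{HD})^{O(\log^{2/3}N)}$ and in $\overline{(\mathrm{HD})^{O(\sqrt{\log N})}}$. The implied constants are absolute.*

The proof groups consecutive stages and applies the following statement to each group.

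**Theorem 2.** *There is an absolute integer $c$ such that, for every $w\ge1$ and every gate $A$ on $w$ bits:*

1. *$I_{2^\ell}\otimes A\in(\mathrm{HD})^{c}$ if $\ell\ge cw^3$;*
2. *$I_{2^\ell}\otimes A\in\overline{(\mathrm{HD})^{c}}$ if $\ell\ge cw^2$.*

*For $w=1$, the first conclusion holds for every $\ell\ge0$.*

For a matrix of order $m=2^w$, the required number of copies is $m^{O(\log^2m)}$ for an exact factorization and $m^{O(\log m)}$ in the limit. The construction is in Appendix A, and both theorems are proved in Appendix B.

### 3.3 Expressivity and the butterfly hierarchy

Theorem 1 shows that learned and fixed transforms define the same hierarchy up to a sublogarithmic factor.

**Proposition 1.** *For every $k\ge1$,*
$$(\mathrm{HD})^k\subseteq(\mathrm{BP})^{k+1}\qquad\text{and}\qquad(\mathrm{BP})^k\subseteq(\mathrm{HD})^{O(k\log^{2/3}N)}.$$
*Consequently the transpose of a matrix in $(\mathrm{BP})^k$, and its inverse if it has one, lie in $(\mathrm{BP})^{O(k\log^{2/3}N)}$.*

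By counting parameters, a generic matrix of order $m$ needs $\Omega(m)$ BP modules. Theorem 2 and Proposition 1 place a direct sum of quasi-polynomially many copies of that matrix in $(\mathrm{BP})^{c+1}$.

## 4 Limits of the Simulation

**Weight tying is necessary.** Without it, the stage-by-stage simulation is optimal up to a constant.

**Proposition 2.** *Every untied butterfly lies in $(\mathrm{HD})^{O(\log N)}$. If all of them lie in $\overline{(\mathrm{HD})^k}$, then $k\ge\log_2N-1$.*

**The batch size.** Reducing the number of spare bits in Theorem 2 has consequences for matrix multiplication.

**Proposition 3.** *Let $\ell\ge w$ and $\kappa=\ell/w$. Suppose that $I_{2^\ell}\otimes A\in\overline{(\mathrm{HD})^k}$ for every $2^w\times2^w$ matrix $A$. Then*
$$\omega(1,1,\kappa)\le\kappa+1+\frac{\log_2(k+1)}{w}.$$

This is stronger than (1) as soon as $\ell<w^2/(4\log_2(k+1))$. Hence replacing $cw^2$ by $o(w^2)$ in Theorem 2 would improve the best known rectangular exponent. This is a barrier to treating groups of stages as arbitrary matrices. It is not a lower bound for butterflies.

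## 5 Conclusion

A butterfly with tied weights can be reproduced by a sublogarithmic number of fixed Hadamard transforms, with all learned parameters moved into diagonal matrices. The saving comes from the repetition that weight tying creates, and enough repetition brings any matrix to constant depth. It remains open whether $O(\sqrt{\log N})$ transforms suffice exactly, and whether the number of transforms must grow with $N$ at all.

## Appendix A. Factorizations of Batched Matrices

For a set $G$ of values of a register, $\Pi_G$ denotes the diagonal projection onto $G$. We first implement $\Pi_G\otimes A$ for a large set $G$ of spare values. We then cover all spare values by a bounded sum of such matrices, and finally turn sums into products.

### A.1 Rounds

Write an index as $(u,v)$, where $v$ is the content of a register $T$. A *round with target $T$* is a matrix of the form
$$R\big((u',v'),(u,v)\big)=[u=u']\;\psi(u,v+v')$$
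for an arbitrary function $\psi$. A matrix has *depth* at most $k$ if it is a product of at most $k$ rounds. Throughout, "bounded" means bounded by an absolute constant.

**Lemma 1.**

1. *Every round is symmetric, lies in $(\mathrm{HD})^4$, and is a sum of two invertible rounds. The inverse of an invertible round is a round.*
2. *Diagonal matrices and shifts $(u,v)\mapsto(u,v+\alpha(u))$ are rounds. So are sums of rounds with a common target, and their direct sums over a new register.*
3. *Let $u,v,v'$ be disjoint registers. For each value of $u$, choose a partial matching between the bit positions of $v$ and of $v'$. The "conditional swap" that exchanges the matched bits has depth at most 3.*

*Proof.* Let $H_T$ be the Hadamard transform on the bits of $T$ alone. By the convolution theorem, the rounds with target $T$ are exactly the matrices $H_TDH_T$ with $D$ diagonal. This gives all of part 1 except membership in $(\mathrm{HD})^4$. For that, use
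$$\begin{bmatrix}1&1\\1&-1\end{bmatrix}=\begin{bmatrix}1&0\\0&-i\end{bmatrix}\begin{bmatrix}1&i\\i&1\end{bmatrix}\begin{bmatrix}1&0\\0&-i\end{bmatrix}.$$
The tensor product of the middle factor on $T$ with the identity elsewhere is a convolution on all the bits, so it has the form $HD'H$. Hence $H_T\in(\mathrm{HD})^2$.

Part 2 is immediate from the definition. For part 3, let $M_u$ be the 0/1 matrix of the matching. Apply the three shifts $v\leftarrow v+M_uv'$, then $v'\leftarrow v'+M_u^{\mathsf T}v$, then $v\leftarrow v+M_uv'$. ∎

Call a matrix *simple* if it is a sum of a bounded number of matrices of bounded depth. This property is preserved by transposition, by adding spare bits, and by a bounded number of sums and products.

### A.2 One cell

Fix a gate $A$ on $w\ge1$ bits. We suppress its control register. The only factor below that depends on $A$ is a convolution, and its direct sum over the control values is still one round.

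A *cell* is a spare register with $12w^2$ bits, and $\Gamma=\mathbb F_2^{12w^2}$ is its set of values. It consists of *sites* $(\nu,s)$ with $\nu\in[w]$ and $s\in[4w]$. Each site has three bits $(f,m,p)$, called its flag, marker and payload. The flags and markers together form the *pattern* of the cell.

A site is *ready* if $(f,m)=(0,0)$ and *done* if $(f,m)=(1,0)$. For $z\in\Gamma$ put
$$\varphi(z)=\#\{\text{done sites}\}-\#\{\text{ready sites}\}.$$
A *port* $b\in[4w]^w$ consists of the sites $(\nu,b_\nu)$ for $\nu\in[w]$. It is ready, or done, if all its sites are. Let $z^b$ be $z$ with the flags at $b$ flipped.

Given a set $\mathcal P$ of ports, let $X\subseteq\Gamma$ consist of those $z$ such that

- exactly one port $b=b(z)$ of $\mathcal P$ is ready in $z$, and
- $b$ is the only port of $\mathcal P$ that is done in $z^b$.

Membership in $X$ depends only on the pattern. The map $F(z)=z^{b(z)}$ is injective on $X$, because $b(z)$ can be read off from $F(z)$. Put $Y=F(X)$. We also write $F$ for the corresponding partial permutation matrix.

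**Lemma 2.** *For some $\mathcal P$, the set $X$ has density at least $1/24$ in $\Gamma$.*

*Proof.* Include each port independently with probability $\lambda=w^{-w}/12$, and choose $z$ uniformly. Fix $b$, and condition on the event that $b\in\mathcal P$ and $b$ is ready. This event has probability $\lambda4^{-w}$.

The expected number of other ports of $\mathcal P$ that are ready in $z$ is at most
$$\lambda\Big(1+\frac{4w-1}4\Big)^w\le\lambda(w+1)^w\le \frac e{12}<\frac14.$$
The same bound holds for other ports that are done in $z^b$. So with conditional probability at least $1/2$ we have $z\in X$ and $b(z)=b$. Summing these disjoint events over $b$, the expected density of $X$ is at least $(4w)^w\lambda4^{-w}/2=1/24$. ∎

Fix such a set $\mathcal P$.

**The convolution.** For $b\in\mathcal P$ and $i,j\in\mathbb F_2^w$, let $g(b,i,j)\in\Gamma$ equal $(1,i_\nu,j_\nu)$ at each site $(\nu,b_\nu)$, and zero elsewhere. These vectors are distinct. Set $\psi_A(g(b,i,j))=A_{ij}$, and let $\psi_A$ vanish elsewhere.

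Let $J$ be the conditional swap that exchanges marker and payload at every site with flag 1. Define
$$R_A(y,z)=\psi_A(Jy+Jz).$$
This is a round conjugated by $J$, so it has depth at most 7.

If $R_A(y,z)\ne0$, then $y$ and $z$ differ only within one port $b\in\mathcal P$. Each site changes $\varphi$ by at most 2, so
$$|\varphi(y)-\varphi(z)|\le2w.\tag{2}$$
The difference equals $+2w$ exactly when $b$ is ready in $z$ and done in $y$. Let $\widehat R_A$ retain only the entries of $R_A$ with difference $+2w$.

Now let $z\in X$ have payloads $j$ at $b(z)$. After $J$, a ready site with payload $j_\nu$ reads $(0,0,j_\nu)$, and a done site with payload $i_\nu$ reads $(1,i_\nu,0)$. Their sum is $(1,i_\nu,j_\nu)$. Since $b(z)$ is the only ready port of $\mathcal P$, column $z$ of $\widehat R_A$ is as follows. For each $i$, it has the entry $A_{ij}$ in the row obtained from $F(z)$ by writing the payloads $i$ at $b(z)$. All its other entries vanish.

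**Loading the data.** Let $U$ exchange the data register with the payloads of the ready port of $\mathcal P$ when the cell lies in $X$. Let $V$ do the same with the done port when the cell lies in $Y$. Both act trivially otherwise, and both are conditional swaps controlled by the pattern. Then
$$V\,(\Pi_Y\widehat R_A\Pi_X\otimes I)\,U=F\otimes A.\tag{3}$$
Indeed, $U$ moves the data into the port and parks the old payloads in the data register. The middle factor applies $A$ to the port and flips its flags. Finally $V$ retrieves the result and restores the old payloads.

**Lemma 3.** *$\Pi_X\otimes A$ is a limit of matrices of bounded depth.*

*Proof.* Let $\Delta_\varepsilon=\operatorname{diag}(\varepsilon^{\varphi(z)})$. By (2),
$$\varepsilon^{2w}\Delta_\varepsilon^{-1}R_A\Delta_\varepsilon\to\widehat R_A\qquad(\varepsilon\to0).$$
So by (3), $F\otimes A$ is such a limit, and so is $F\otimes I$. Now use $\Pi_X\otimes A=(F\otimes I)^{\mathsf T}(F\otimes A)$. ∎

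### A.3 Many cells

To avoid the limit, let $X'$ be the largest part of $X$ on which $\varphi$ is constant modulo $4w+1$, and put $Y'=F(X')$. For $z\in X'$ and $y\in Y'$ we have $\varphi(y)-\varphi(z)\equiv2w\pmod{4w+1}$. Hence $X'\cap Y'=\emptyset$, and by (2),
$$\Pi_{Y'}R_A\Pi_{X'}=\Pi_{Y'}\widehat R_A\Pi_{X'}.\tag{4}$$

Call a cell *active* if its value lies in $X'\cup Y'$. This depends only on its pattern. The active values have density
$$\delta\ge\frac2{24(4w+1)}\ge\frac1{60w}.$$
Let $G_q\subseteq\Gamma^q$ be the set of $q$-tuples with at least one active cell.

**Lemma 4.** *$\Pi_{G_q}\otimes A$ is simple, with constants independent of $q$.*

*Proof.* Let $R$ be the sum, over the $q$ cells, of $R_A$ acting on that cell. It is a single round conjugated by the conditional swap $J^{\otimes q}$, so it has depth at most 7.

For $e\in\{0,1\}$, let $X_e\subseteq G_q$ consist of the tuples whose number of active cells has parity $e$ and whose first active cell lies in $X'$. Define $Y_e$ likewise with $Y'$. Applying $F$ to the first active cell gives a bijection $F_e:X_e\to Y_e$.

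Suppose that $z\in X_e$, $y\in Y_e$ and $R(y,z)\neq0$. Then $y$ and $z$ differ in at most one cell. Their parities agree, so they have the same active cells, and in particular the same first active cell $s$. They differ at $s$, because $X'\cap Y'=\emptyset$.

Thus $\Pi_{Y_e}R\,\Pi_{X_e}$ acts by (4) on the first active cell and leaves all other cells unchanged. Load and unload the data as in (3), using the port of the first active cell. These are again conditional swaps controlled by the patterns. It follows that $F_e\otimes A$ has bounded depth. So do
$$\Pi_{X_e}\otimes A=(F_e\otimes I)^{\mathsf T}(F_e\otimes A),\qquad\Pi_{Y_e}\otimes A=(F_e\otimes A)(F_e\otimes I)^{\mathsf T}.$$
The four sets $X_0,X_1,Y_0,Y_1$ partition $G_q$. ∎

### A.4 Covering every spare value

We first cover all values using a wasteful number of spare bits.

**Lemma 5.** *For some $\ell=O(w^7)$, the matrix $I_{2^\ell}\otimes A$ is simple for every gate $A$ on $w$ bits.*

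*Proof.* Put $\ell_0=12w^2$, $t=\lceil2\ell_0/\delta\rceil$, $q=\lceil(1+\ln t)/\delta\rceil$ and $q'=tq$. Use spare registers $z\in\Gamma^q$ and $z'\in\Gamma^{q'}$, which have $O(w^7)$ bits in total. We find functions $\alpha,\beta$ such that the two sets
$$S_1=\{(z,z'):z'+\alpha(z)\in G_{q'}\},\qquad S_2=\{(z,z'):z+\beta(z')\in G_q\}$$
cover all pairs.

Choose the values of $\alpha$ independently and uniformly. For a fixed $z'$ and $t$ distinct values of $z$, the probability that all $t$ pairs miss $S_1$ is $(1-\delta)^{q't}\le e^{-2\ell_0q'}$. There are at most $2^{\ell_0q'+\ell_0qt}=2^{2\ell_0q'}$ such choices. Hence for some $\alpha$, every $z'$ has fewer than $t$ values $z$ with $(z,z')\notin S_1$.

For each $z'$, a uniformly random $\beta(z')$ leaves one of these pairs outside $S_2$ with probability at most $t(1-\delta)^q\le1/e$. So a suitable $\beta$ exists.

Conjugating Lemma 4 by shifts shows that $\Pi_{S_1}\otimes A$ and $\Pi_{S_2}\otimes A$ are simple. The lemma follows from $I=\Pi_{S_1}+(I-\Pi_{S_1})\Pi_{S_2}$. ∎

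To remove the waste, we apply Lemma 5 only to a register of logarithmic size.

**Lemma 6.** *For every gate $A$ on $w$ bits, $I_{2^\ell}\otimes A$ is simple for some $\ell=O(w^3)$, and is a limit of simple matrices for some $\ell=O(w^2)$. In both cases $\ell$ depends only on $w$.*

*Proof.* For the first claim take $G=G_q$ with $q=\lceil1/\delta\rceil$, and for the second take $G=X$. Then $G\subseteq\mathbb F_2^L$ with $L=O(w^3)$ or $L=O(w^2)$ respectively, and $G$ has density at least $1/24$. By Lemma 4 or Lemma 3, $\Pi_G\otimes A$ is simple or a limit of simple matrices.

Add a spare *seed* register $\rho$ with $\mu=\lceil\log_2(192L)\rceil$ bits. Choose $\tau:\mathbb F_2^\mu\to\mathbb F_2^L$ uniformly at random, and put
$$G^*=\{(z,\rho):z+\tau(\rho)\in G\}.$$
For a fixed $z$, the Chernoff bound shows that fewer than $2^\mu/48$ seeds satisfy $(z,\rho)\in G^*$ with probability at most $e^{-2^\mu/192}<2^{-L}$. Fix a $\tau$ for which this happens for no $z$. The matrix $\Pi_{G^*}\otimes A$ is obtained from $\Pi_G\otimes I\otimes A$ by conjugating with a shift.

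Split the seeds into 48 parts of size at most $\lceil2^\mu/48\rceil$. For each $z$ and each $j\le48$, inject part $j$ into $\{\rho:(z,\rho)\in G^*\}$. Let $E_j$ be the resulting partial permutation matrix, which vanishes on seeds outside part $j$. Then
$$I\otimes A=\sum_{j=1}^{48}(E_j^{\mathsf T}\otimes I)(\Pi_{G^*}\otimes A)(E_j\otimes I).$$
Each $E_j$ is a gate on $\mu$ bits controlled by $z$. By Lemma 5 it becomes simple after adding $O(\mu^7)$ further spare bits. The total number of spare bits is $L+\mu+O(\mu^7)=O(L)$. ∎

### A.5 From sums to products

**Lemma 7.** *Suppose that $I_{2^\ell}\otimes C$ is simple for every gate $C$ on $w-1$ bits. Then $I_{2^\ell}\otimes A$ has bounded depth for every gate $A$ on $w$ bits. The same implication holds for limits.*

*Proof.* Split matrices into $2\times2$ blocks according to one data bit, and define the shears
$$\mathsf L(M)=\begin{bmatrix}I&0\\M&I\end{bmatrix},\qquad \mathsf U(M)=\begin{bmatrix}I&M\\0&I\end{bmatrix}.$$

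We first show that every $2^w\times2^w$ matrix is a product of shears and diagonal matrices, in a fixed order of bounded length. For invertible $P$, put $W(P)=\mathsf U(P)\mathsf L(-P^{-1})\mathsf U(P)$. Whitehead's identity is
$$W(P)W(-I)=P\oplus P^{-1}.$$
On a nonempty Zariski open set, block elimination writes a matrix as $\mathsf L(\cdot)\,(P\oplus Q)\,\mathsf U(\cdot)$, with $P,Q$ invertible and $PQ=S\Lambda S^{-1}$ for a diagonal $\Lambda$. Then
$$P\oplus Q=(P\oplus P^{-1})(S^{-1}\oplus S)(I\oplus\Lambda)(S\oplus S^{-1}).$$
Every invertible matrix is a product of two members of this open set, and every matrix is an invertible matrix times a diagonal matrix times an invertible matrix. This proves the claim.

Apply this factorization to each block $A_u$. It remains to show that $\mathsf L(M)$ and $\mathsf U(M)$ have bounded depth when $M$ is simple. By transposition it suffices to treat $\mathsf L(M)$.

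Write each round occurring in $M$ as a sum of two invertible rounds, and expand. This expresses $M$ as a bounded sum of matrices $Z$, each a bounded product of invertible rounds. We have
$$\mathsf L(Z+Z')=\mathsf L(Z)\mathsf L(Z'),\qquad\mathsf L(Z)=(I\oplus Z)\,\mathsf L(I)\,(I\oplus Z^{-1}).$$
The two outer factors have bounded depth by Lemma 1. The factor $\mathsf L(I)$ has depth at most 5, because it is a diagonal rescaling of the one-bit matrix
$$\begin{bmatrix}2&1\\1&2\end{bmatrix}\begin{bmatrix}1&0\\0&-4\end{bmatrix}\begin{bmatrix}1&2\\2&1\end{bmatrix}=\begin{bmatrix}-6&0\\-15&-6\end{bmatrix}.$$

The statement for limits follows because shears and products are continuous. ∎

## Appendix B. Proofs

### B.1 Theorem 2

For $w\ge2$, apply Lemma 6 to gates on $w-1$ bits and then apply Lemma 7. For $w=1$, a gate on zero bits is diagonal, so Lemma 7 applies with $\ell=0$. Extra spare bits do not increase depth. By Lemma 1, a matrix of depth $k$ lies in $(\mathrm{HD})^{4k}$. ∎

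### B.2 Theorem 1

The product of stages $a+1,\dots,a+w$ is a gate on bits $a+1,\dots,a+w$. It is controlled by bits $1,\dots,a$, and has $n-a-w$ spare bits.

Group the stages starting from stage $n$. When $d$ stages have been grouped, let the next group contain
$$w=\max\{1,\lfloor(d/c)^{1/3}\rfloor\}$$
stages, or all remaining stages if there are fewer. This group has $d$ spare bits, so it lies in $(\mathrm{HD})^c$ by Theorem 2.

The number of groups that start with $2^j\le d<2^{j+1}$ is $O(2^{2j/3})$. Summing over $j\le\log_2n$ gives $O(n^{2/3})$ groups.

For the closure, take $w=\max\{1,\lfloor(d/c)^{1/2}\rfloor\}$ instead. This gives $O(\sqrt n)$ groups, and a product of limits is the limit of the products. ∎

### B.3 Proposition 1

The matrix $H$ is a butterfly, and a diagonal matrix on its left can be absorbed into $B_N$. A diagonal matrix is itself a butterfly. This gives the first inclusion, with all permutations equal to the identity.

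For the second inclusion, Theorem 1 leaves only the permutations to treat. Even–odd separation in blocks of size $2^j$ rotates the lowest $j$ bits. Reversing one half of each block complements the lowest $j-1$ bits according to bit $j$. So every recursive permutation is an invertible affine map of $\mathbb F_2^n$. By Gaussian elimination, such a map is a composition of the following:

- a translation, which is one round;
- a permutation of the bit positions, which is a product of two involutions and so has depth at most 6;
- two unit triangular linear maps, one for each order of the bits.

A unit triangular map flips bit $j$ according to a function of the preceding bits, or equivalently of their updated values. It is therefore a butterfly matrix in the corresponding bit order. Renaming the bits preserves $(\mathrm{HD})^k$, so Theorem 1 applies to it.

Finally, $(\mathrm{HD})^k$ is closed under transposition and under inversion of its invertible members. Combining this with the two inclusions gives the last assertion. ∎

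### B.4 Proposition 2

The upper bound is the case $w=1$ of Theorem 2, applied to each stage.

For the lower bound, differentiate the untied product at the point where every stage is the identity. The off-diagonal weights give the elementary matrices at positions $(x+e_j,x)$, where $x\in\mathbb F_2^n$ and $e_j$ is the $j$-th unit vector. These positions are distinct, so the untied butterflies form a set of dimension at least $nN$. The variety $\overline{(\mathrm{HD})^k}$ has dimension at most $(k+1)N$. ∎

### B.5 Proposition 3

Put $N=2^{\ell+w}$, and let $\mathcal L$ be the linear space of all matrices $I_{2^\ell}\otimes A$. Since $\mathcal L$ is irreducible, it lies in the closure $\mathcal V$ of the image of
$$(D_0,\dots,D_j)\mapsto D_0HD_1\cdots HD_j$$
for a single $j\le k$. Each partial derivative of this map is a matrix of rank at most one. By generic smoothness, on a dense open subset of $\mathcal V$ the tangent space is spanned by at most $(k+1)N$ matrices of rank one.

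We use Whitney's theorem on condition (a) [22]: if $\mathcal L$ is a subvariety of an irreducible complex variety $\mathcal V$, then at a general point $p$ of $\mathcal L$, every limit of tangent spaces at smooth points of $\mathcal V$ tending to $p$ contains $T_p\mathcal L$.

Hence $\mathcal L$ lies in a limit of spaces spanned by at most $(k+1)N$ matrices of rank one. The space $\mathcal L$ is the span of the slices of the matrix multiplication tensor $\langle2^w,2^w,2^\ell\rangle$, so that tensor has border rank at most $(k+1)N$.

A border rank bound $r$ for $\langle m,m,m^\kappa\rangle$ implies $\omega(1,1,\kappa)\le\log_mr$ [10, 16]. Taking $m=2^w$ and $r=(k+1)N$ completes the proof. ∎
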